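# Learning to collude with near-optimal regret from private sales under multinomial logit demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study firms that learn collusive prices under multinomial logit demand when prices are public, sales are private, and the demand parameters lie in a known compact convex set. Loots and den Boer (2023) obtain expected regret $\tilde O(t^{3/4})$ in a duopoly, conditional on a conjecture about recovering a competitor's sales from its prices. We give an algorithm that needs no such recovery. When all firms run it from a common starting time, each has expected regret $O(\sqrt t\ln t)$ for any Lipschitz notion of collusion. A simplified variant achieves $O(\sqrt t)$ for twice continuously differentiable notions. If the notion is Pareto optimal and the parameter set has nonempty interior, no policies improve on $\sqrt t$ in the worst case, even with pooled sales data. If collusion pays more than the Nash equilibrium and failed checks are answered by temporary marginal-cost pricing, a unilateral deviation gains only $O(\sqrt t\ln^2t)$. With a different response to failed checks, the algorithm has $O(\sqrt t)$ regret in a duopoly against a class of noisy reaction functions.

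**KEYWORDS** algorithmic collusion, demand learning, dynamic pricing, regret, unbiased estimation

## 1 | INTRODUCTION

### 1.1 | Background and motivation

Whether price algorithms can learn to collude is a central question in the debate on competition policy for automated markets. Loots and den Boer (2023) give a constructive answer for a duopoly with multinomial logit demand. Their algorithm contains a *notion of collusion*, which maps demand parameters to cartel prices. Their Theorem 6 states that, if this map is Lipschitz, each firm's expected regret $t$ periods after synchronization is $\tilde O(t^{3/4})$. Three questions remain.

The first concerns the rate. The exponent $3/4$ agrees with that of two-dimensional Lipschitz bandits, but no lower bound is given for the logit model. The usual route to $\sqrt t$ regret is blocked, because cartel prices do not maximize any single firm's revenue. A price error therefore has a first-order effect on each firm.

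The second concerns information. The theorem requires each firm to reconstruct the other's sales from its prices. This rests on an injectivity property that is conjectured but not proved, and on the ability to revise a price within a period.

The third concerns incentives. A firm that alone observes its sales can act as if they had been different, and so move the cartel prices in its favor. One would like to bound what it can gain.

We address all three. Our starting point is that, in *expected* revenue, only the bias of the price error has a first-order effect. It thus suffices to make the bias of order $t^{-1/2}$ while experimenting in about $\sqrt t$ periods on average. We do this with experiments of random length, which also limit what a firm can gain by misrepresenting its data.

### 1.2 | Related literature

The closest work is Loots and den Boer (2023), whose model, benchmark, and regret criterion we adopt. Meylahn and den Boer (2022) study collusive algorithms with public demand data. Aouad and den Boer (2021) show in assortment games that a firm may learn the model without seeing its competitor's sales, an idea we also use. The thesis of Loots (2024) treats logit oligopolies, so allowing more than two firms is not new in itself. Our rate comparisons are with the published duopoly theorem, and we are not aware of a better rate for this benchmark. Wu and Zeevi (2026) study the different question of whether collusion emerges among sellers who ignore their rivals.

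For repeated finite games, Tossou et al. (2019) show that learning the egalitarian bargaining solution has regret of order $t^{2/3}$, up to logarithms. Their lower bound exploits a discontinuity of the bargaining value, which our Lipschitz assumption excludes. Requiring learning algorithms to be in equilibrium goes back to Brafman and Tennenholtz (2004). See also Wiseman (2005) for games with unknown payoffs and Radner (1985) for enforcement by statistical review.

We borrow several tools:

- Our price formula is a truncated version of the randomized multilevel estimators of McLeish (2011), Rhee and Glynn (2015), and Blanchet and Glynn (2015).
- The firms generate common coin tosses by a jointly controlled lottery (Aumann & Maschler, 1995).
- The lower bound follows the uninformative-price method of Broder and Rusmevichientong (2012).
- The competitive policy is a one-measurement version (Spall, 1997) of the method of Kiefer and Wolfowitz (1952).

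### 1.3 | Contributions and insights

First, we reduce the regret exponent from $3/4$ to $1/2$. For every Lipschitz notion of collusion and any number of firms, expected regret after a common start is $O(\sqrt t\ln t)$ (Theorem 1). For smooth notions, including the three analyzed by Loots and den Boer (2023), a simplified variant achieves $O(\sqrt t)$ (Theorem 2). Neither result uses the conjecture or within-period price changes.

Second, we prove that $\sqrt t$ is the minimax rate for smooth Pareto optimal notions on parameter sets with nonempty interior, and that it is the rate up to a logarithm for Lipschitz ones (Theorem 3). The same theorem explains the exponent $3/4$. Policies with regret $O(\sqrt t)$ must have worst-case cumulative *price error* of order at least $t^{3/4}$, and price error is the quantity through which the earlier bound is proved.

Third, we bound the gain from cheating. Suppose that collusion pays more than the Nash equilibrium and that compliant firms answer a failed check with temporary zero prices. Then no unilateral deviation gains more than $O(\sqrt t\ln^2t)$, even if the deviator knows the demand parameters (Theorem 4). If failed checks are instead answered by gradient ascent, the algorithm has $O(\sqrt t)$ regret in a duopoly against regular reaction functions with vanishing noise (Theorem 5).

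### 1.4 | Organization of the paper

Section 2 introduces the model and Section 3 the algorithm. Section 4 states the performance guarantees and the lower bounds, and Section 5 discusses their scope. Complete proofs are in the Supporting Information, which follows the references.

## 2 | COLLUSION IN A PRICING OLIGOPOLY

### 2.1 | Static model

There are $N\ge2$ firms, each selling one product at zero marginal cost. For a parameter $\theta=(a_1,b_1,\dots,a_N,b_N)$ with all $b_j>0$, put $v_j(x;\theta):=\exp(a_j-b_jx)$. At prices $\mathbf p\in[0,\infty)^N$, a customer buys product $j$ with probability
$$\lambda_j(\mathbf p;\theta):=\frac{v_j(p_j;\theta)}{1+\sum_iv_i(p_i;\theta)},$$
and buys nothing with probability $\lambda_0:=1-\sum_j\lambda_j$. Firm $j$'s expected revenue is $r_j(\mathbf p;\theta):=p_j\lambda_j(\mathbf p;\theta)$, which is nondecreasing in the other firms' prices.

The true parameter $\theta^*$ lies in a known compact convex set $\Xi$ of such parameters. Since $r_j\le p_jv_j(p_j)\le e^{a_j-1}/b_j$, all expected revenues lie in a fixed interval $[0,\bar r]$.

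We write $\mathbf u_i$ for the $i$th unit vector, $\|\cdot\|$ for the Euclidean norm, and $\mathbf z^+$ for the componentwise positive part.

### 2.2 | Notions of collusion

Throughout, a notion of collusion is a Lipschitz map $\psi:\Xi\to[0,\infty)^N$. We put $\rho_j(\theta):=r_j(\psi(\theta);\theta)$. Some results need one of the following additional properties.

- $\psi$ is *smooth* if it extends to a twice continuously differentiable map from an open neighborhood of $\Xi$ into $[0,\infty)^N$.
- $\psi$ is *Pareto optimal* if, for each $\theta\in\Xi$, no price vector gives every firm $j$ at least $\rho_j(\theta)$ and some firm strictly more.
- $\psi$ is *enforceable* if $\rho_i(\theta)>\sup_{x\ge0}r_i(x\mathbf u_i;\theta)$ for all $i$ and all $\theta\in\Xi$.

The last property says that collusion pays more than a best response to zero prices. By monotonicity, it holds whenever each firm earns strictly more than in the Nash equilibrium.

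For $N=2$, Loots and den Boer (2023, Theorems 1–3) show that the equal-relative-gains, equal-absolute-gains, and Nash bargaining solutions are infinitely differentiable, Pareto optimal, and strictly better for both firms than the Nash equilibrium. These notions therefore have all three properties.

### 2.3 | Dynamic model

In period $s=1,2,\dots$, the firms simultaneously post prices $\mathbf p(s)$, and one customer chooses according to $\lambda(\mathbf p(s);\theta^*)$. Let $d_j(s)\in\{0,1\}$ indicate a sale by firm $j$. A policy for firm $j$ may use all past prices, its own past sales, and private random draws. Remark 1 shows that the draws can be dispensed with in Theorem 1.

The *regret* of firm $j$ and the *cumulative price error* are
$$R_j(t):=\sum_{s=1}^t\big(\rho_j(\theta^*)-d_j(s)p_j(s)\big),\qquad D(t):=\sum_{s=1}^t\min\{\|\mathbf p(s)-\psi(\theta^*)\|,1\}.$$
The first is the regret of Loots and den Boer (2023, Equation 28). As there, time is counted from the moment at which the firms start together; Subsection 3.4 treats different adoption times.

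The letters $C$ and $c$ denote positive constants that may change from line to line. Except in Theorem 5, they depend only on $N$, $\Xi$, $\psi$, and the algorithm's parameters.

## 3 | QUOTE-AND-AUDIT

Our algorithm, called Quote-and-Audit, combines an estimator that uses only a firm's own sales (Subsection 3.1) with a device that removes its bias (Subsection 3.2). Subsection 3.3 states the algorithm, and Subsection 3.4 describes what happens when a check fails.

### 3.1 | Estimating collusive prices from own sales

Fix $h>0$ and define $M:=2N+1$ *test vectors*
$$\mathbf q^0:=(h,\dots,h),\qquad \mathbf q^i:=\mathbf q^0+h\mathbf u_i,\qquad \mathbf q^{N+i}:=\mathbf q^0+2h\mathbf u_i\qquad(i=1,\dots,N).$$
Let $\mu_j(\theta):=(\lambda_j(\mathbf q^l;\theta))_{l=0}^{2N}$. These purchase probabilities of a single firm determine the parameters of all firms.

**Lemma 1.** *(i) There exist $\kappa>0$ and measurable maps $\Psi^j:[0,1]^M\to\psi(\Xi)$ such that, for all $j$, $\mathbf x\in[0,1]^M$, and $\theta\in\Xi$,*
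$$\|\Psi^j(\mathbf x)-\psi(\theta)\|_\infty\le\kappa\|\mathbf x-\mu_j(\theta)\|_\infty.\tag{1}$$
*(ii) If $\psi$ is smooth, there exist $\kappa>0$ and bounded measurable maps $\Psi^j:[0,1]^M\to[0,\infty)^N$ that satisfy (1) and, for suitable matrices $A_{j,\theta}$,*
$$\|\Psi^j(\mathbf x)-\psi(\theta)-A_{j,\theta}(\mathbf x-\mu_j(\theta))\|\le C\|\mathbf x-\mu_j(\theta)\|^2.\tag{2}$$

The proof inverts $\mu_j$ explicitly. The maps and $\kappa$ depend only on quantities that the firms know.

### 3.2 | Removing the bias

With $n$ observations per test vector, (2) gives a bias of order $1/n$. For a Lipschitz notion, (1) only gives $n^{-1/2}$, which is too large. Moreover, a cheating firm can shift its estimate by $n^{-1/2}$ without being noticed.

We therefore let the firms repeat the experiment with doubled sample size for as long as a fair coin says so, up to a maximal level $L$. If they post estimates $\mathbf m_0,\dots,\mathbf m_\Lambda$ before stopping, they then charge the positive part of
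$$\mathbf z:=2^\Lambda\mathbf m_\Lambda-\sum_{\ell<\Lambda}2^\ell\mathbf m_\ell.\tag{3}$$
The weights sum to one. Each estimate below level $L$ is posted before the toss that decides the sign of its weight, so it contributes nothing in expectation. Only the most accurate level affects the mean, although that level is rarely reached.

**Lemma 2.** *Let $\mathcal G_0\subset\dots\subset\mathcal G_L$ be $\sigma$-algebras and let $\mathbf e_\ell$ be bounded $\mathcal G_\ell$-measurable random vectors. For $1\le\ell\le L$, let $B_\ell\in\{0,1\}$ be $\mathcal G_\ell$-measurable with $\mathbb P(B_\ell=1\mid\mathcal G_{\ell-1})=1/2$. Let $\Lambda\in\{0,\dots,L\}$ be the number of initial ones in $B_1,\dots,B_L$. If $\mathbb E[\|\mathbf e_\ell\|^2\mid\Lambda\ge\ell]\le\nu2^{-\ell}$ for all $\ell$, then $\mathbf W:=2^\Lambda\mathbf e_\Lambda-\sum_{\ell<\Lambda}2^\ell\mathbf e_\ell$ satisfies*
$$\|\mathbb E\mathbf W\|\le\sqrt{\nu2^{-L}},\qquad\mathbb E\|\mathbf W\|^2\le2(L+1)\nu,\qquad\mathbb E\|\mathbf W\|\le4\sqrt\nu.$$

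The errors $\mathbf e_\ell$ need not be centered or independent. This allows us to apply the lemma to errors chosen by an adversary.

### 3.3 | Comprehensive formulation of the algorithm

The algorithm has a parameter $\gamma\in[1/2,2/3]$ and uses the maps of Lemma 1(i). Epoch $k=1,2,\dots$ consists of the $2^k$ periods $2^k-1,\dots,2^{k+1}-2$. In epoch $k$, put
$$n:=\lceil2^{\gamma k}\rceil,\qquad n_\ell:=2^\ell n,\qquad\delta_\ell:=2\kappa\sqrt{k/n_\ell},$$
and let $L$ be the largest integer $\ell\ge0$ with $n_\ell\le2^k/k^2$, or zero if there is none.

**Quote-and-Audit for firm $j$, epoch $k$**

**(A) Audit.** Start at level $\ell=0$.

> **(A1) Test.** Cycle $n_\ell$ times through $\mathbf q^0,\dots,\mathbf q^{2N}$, charging the $j$th coordinate. In each period, check that the posted vector is the current test vector. Apply $\Psi^j$ to firm $j$'s sales frequencies in these periods, and call the result $\hat{\mathbf p}^j_\ell$.
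>
> **(A2) Quote.** For one period, charge the $j$th coordinate of $\hat{\mathbf p}^j_\ell$. Let $\mathbf m_\ell$ be the vector posted by all firms, and check that $\|\mathbf m_\ell-\hat{\mathbf p}^j_\ell\|_\infty\le\delta_\ell$. If $\ell=L$, go to (B).
>
> **(A3) Toss.** For one period, charge $h$ or $2h$ with equal probability. Check that every posted price is $h$ or $2h$. If an odd number of firms posted $2h$, increase $\ell$ by one and return to (A1). Otherwise go to (B).

**(B) Sell.** Let $\Lambda$ be the last level and compute $\mathbf z$ from (3). For the rest of the epoch, charge $z_j^+$ and check that the posted vector is $\mathbf z^+$.

**(C) Fall back.** After any failed check, use a fallback policy for the rest of the epoch.

Each epoch starts afresh, even if the preceding audit is unfinished. For smooth $\psi$ we also consider the *plain variant*, which sets $L=0$ and uses the maps of Lemma 1(ii). It never tosses a coin.

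### 3.4 | Fallback policies and synchronization

Theorems 1 and 2 hold for any fallback policy. The other guarantees use two particular ones.

The *deterrent fallback* charges the price zero.

The *competitive fallback* has parameters $\alpha,\beta,p_{\max}>0$ and maintains a pivot $x_s\in[0,p_{\max}]$ across epochs. Put $\beta_s:=\beta s^{-1/4}$. In a fallback period $s$, the firm draws a fair sign $\sigma_s$, charges $p_j(s)=x_s+(1+\sigma_s)\beta_s$, and updates
$$x_{s+1}:=\Pi_{[0,p_{\max}]}\Big(x_s+\frac{\alpha\,\sigma_s\,d_j(s)p_j(s)}{s\,\beta_s}\Big),$$
where $\Pi$ denotes Euclidean projection. In other periods, $x_{s+1}:=x_s$.

Simultaneous adoption is unnecessary if the epochs are tied to a common calendar. A newcomer then uses its fallback until the next epoch begins. Our proofs bound each epoch separately, so if the last firm adopts at time $\tau_0$, the bounds of Theorems 1 and 2 increase by $O(\tau_0)$, uniformly in $t$.

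## 4 | POLICY PERFORMANCE

We first consider firms that all use the algorithm (Subsection 4.1) and show that the resulting rates are optimal or nearly so (Subsection 4.2). We then turn to an opponent that cheats (Subsection 4.3) and one that competes (Subsection 4.4).

### 4.1 | Policy performance against collusive opponents

Our main result holds for every Lipschitz notion of collusion.

**Theorem 1.** *Suppose that all firms use Quote-and-Audit with the same $\gamma\in[1/2,2/3]$. For all $\theta^*\in\Xi$, all $j$, and all $t\ge2$,*
$$\mathbb E[R_j(t)]\le Ct^\gamma\ln t,\qquad\mathbb E[D(t)]\le C\big(t^{1-\gamma/2}+t^\gamma\ln t\big).$$
*In particular, $\gamma=1/2$ gives $\mathbb E[R_j(t)]=O(\sqrt t\ln t)$.*

To prove the theorem, we expand revenue to second order around $\psi(\theta^*)$ and apply Lemma 2. Take $\gamma=1/2$ and an epoch of length $T$. The audit lasts $O(\sqrt T\ln T)$ periods on average, while the bias and mean square error of $\mathbf z$ are both $O(T^{-1/2}\ln T)$. Each of these contributes $O(\sqrt T\ln T)$ to the regret.

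*Remark* 1. Theorem 1 also holds with deterministic tosses. Before each toss, insert $n$ periods at $\mathbf q^0$, and let each firm post $2h$ exactly when its own number of sales in these periods is odd. With a deterministic fallback, this policy belongs to the class considered by Loots and den Boer (2023).

For smooth notions the logarithm disappears.

**Theorem 2.** *Suppose that $\psi$ is smooth and that all firms use the plain variant with the same $\gamma\in[1/2,2/3]$. For all $\theta^*\in\Xi$, all $j$, and all $t\ge1$,*
$$\mathbb E[R_j(t)]\le Ct^\gamma,\qquad\mathbb E[D(t)]\le Ct^{1-\gamma/2}.$$

The proof is that of Theorem 1, with the bias controlled by (2) in place of Lemma 2.

### 4.2 | Lower bounds

For given policies, let $\mathcal R(t):=\sup_{\theta\in\Xi}\max_j\mathbb E_\theta[R_j(t)]$ and $\mathcal D(t):=\sup_{\theta\in\Xi}\mathbb E_\theta[D(t)]$, where the subscript is the true parameter.

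**Theorem 3.** *Suppose that $\psi$ is Pareto optimal and that $\Xi$ has nonempty interior. There exists $c>0$ such that, for all $t\ge1$ and all policies, including those that share their sales data and random draws,*
$$\mathcal R(t)\ge c\sqrt t,\qquad\mathcal R(t)\,\mathcal D(t)^2\ge ct^2,\qquad\mathcal D(t)\ge ct^{2/3}.$$

In the proof, Pareto optimality shows that a weighted sum of the firms' regrets dominates the squared price errors. We then perturb the parameter so that demand at the cartel prices is unchanged while the cartel prices themselves move.

Thus, under the assumptions of Theorem 3, the two exponents in Theorem 2 are jointly optimal for every $\gamma\in[1/2,2/3]$. Theorem 1 attains them up to a logarithm. The last inequality shows that an analysis that bounds regret by price error cannot go below $t^{2/3}$.

### 4.3 | Policy performance against a cheating opponent

We now let one firm $i$ use an arbitrary policy. It may know $\theta^*$ and all past sales of all firms. As in Subsection 2.3, it sets each price without seeing the current prices or current draws of the others.

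**Theorem 4.** *Suppose that $\psi$ is enforceable and that all firms other than $i$ use Quote-and-Audit with $\gamma=1/2$ and the deterrent fallback. For every policy of firm $i$, all $\theta^*\in\Xi$, and all $t\ge2$,*
$$\mathbb E\Big[\sum_{s=1}^td_i(s)p_i(s)\Big]\le t\rho_i(\theta^*)+C\sqrt t\ln^2t.$$

By Theorem 1, compliance earns at least $t\rho_i(\theta^*)-C\sqrt t\ln t$. Common use of the algorithm is therefore an $O(\sqrt t\ln^2t)$-Nash equilibrium of the $t$-period game, for every horizon and every $\theta^*$.

To prove the theorem, we observe that the deviator cannot bias the tosses and that, with high probability, accepted quotes have errors of order $\delta_\ell$. Lemma 2 then applies however the quotes are chosen. Since $\mathbf z$ stays close to $\psi(\theta^*)$, provoking the fallback after an unfavorable toss does not help either.

### 4.4 | Policy performance against a competitive opponent

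Let $N=2$. Following Loots and den Boer (2023, Section 4.2), suppose that the opponent of firm $j$ charges $\phi(p_j(s))+\varepsilon_s\ge0$. Here $\phi:[0,\infty)\to[0,\infty)$ is twice continuously differentiable, and $\varepsilon_s$ is determined before firm $j$'s draw in period $s$.

Let $f(p)$ be firm $j$'s expected revenue when it charges $p$ and the opponent charges $\phi(p)$. Assume that $f$ has a maximizer $p^*\in(0,p_{\max})$ and that, for some $K_0>0$,
$$(p-p^*)f'(p)\le-K_0(p-p^*)^2\qquad\text{for all }p\in[0,p_{\max}].\tag{4}$$
These conditions on $f$ follow from those imposed in that paper.

**Theorem 5.** *Suppose that (4) holds and that $\mathbb E[\min\{|\varepsilon_s|,1\}]=O(s^{-1/2})$. If firm $j$ uses Quote-and-Audit, or its plain variant, with the competitive fallback and $\alpha>1/(4K_0)$, then*
$$\mathbb E\Big[\sum_{s=1}^t\big(f(p^*)-d_j(s)p_j(s)\big)\Big]=O(\sqrt t).$$

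This is the counterpart of their Theorem 7, with the moment condition placed on the price noise instead of the induced revenue noise. We need not assume that the opponent is recognized as noncollusive, because the first three test vectors cannot all lie on one reaction function.

## 5 | DISCUSSION

**Contributions.** Under the assumptions of Theorem 3, private sales data cost a cartel at most a logarithmic factor in worst-case expected regret, compared with pooled data. For enforceable notions, a deviator can gain only a comparable amount. In this model, therefore, a ban on sharing sales data does not change the exponent at which collusion can be learned and approximately enforced.

**Scope.** Our guarantees concern expected revenue and are asymptotic; we have not tuned the constants. Test prices recur in every epoch, so prices converge in the sense that $\mathbb E[D(t)]/t\to0$, and not period by period. Theorems 4 and 5 use different fallbacks, and we do not claim that one fallback achieves both. Theorem 4 does not give subgame perfection. Finally, quotes and tosses use prices for coordination, and we make no claim about their legality.

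**Extensions.** It is open whether the logarithm in Theorem 1 is needed for nonsmooth notions, and whether those in Theorem 4 can be removed. It would also be of interest to replace zero prices by a credible punishment and to treat cartels that include only some of the firms.

## SUPPORTING INFORMATION

Conditioning on the prices gives $\mathbb E[d_j(s)p_j(s)]=\mathbb E[r_j(\mathbf p(s);\theta^*)]$, which we use throughout. We write $\psi^*:=\psi(\theta^*)$ and omit the parameter when it is fixed.

### EC.1 | Proof of Lemma 1

Fix $j$. Put $V_i:=v_i(h)$, $y_i:=e^{-b_ih}\in(0,1)$, and $o_l:=1/\lambda_j(\mathbf q^l)-1$. Then
$$o_0=\frac{1+\sum_{i\ne j}V_i}{V_j},\qquad o_j=\frac{o_0}{y_j},$$
and, for $i\ne j$,
$$o_0-o_i=(1-y_i)\frac{V_i}{V_j},\qquad o_i-o_{N+i}=y_i(1-y_i)\frac{V_i}{V_j}.$$
We can therefore recover, in this order and for $i\neq j$,
$$y_j=\frac{o_0}{o_j},\qquad y_i=\frac{o_i-o_{N+i}}{o_0-o_i},\qquad\frac{V_i}{V_j}=\frac{o_0-o_i}{1-y_i},\qquad\frac1{V_j}=o_0-\sum_{i\ne j}\frac{V_i}{V_j}.$$
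Finally, $b_i=-(\ln y_i)/h$ and $a_i=\ln V_i+b_ih$ for all $i$. These formulas define an infinitely differentiable map $\Gamma_j$ on an open set $O_j\supset\mu_j(\Xi)$, with $\Gamma_j(\mu_j(\theta))=\theta$.

For (i), choose $\varrho>0$ such that the compact set $K_j$ of points within sup-distance $\varrho$ of $\mu_j(\Xi)$ lies in $O_j$. Define $\Psi^j:=\psi\circ\Pi_\Xi\circ\Gamma_j$ on $K_j$, and let $\Psi^j$ be a fixed element of $\psi(\Xi)$ elsewhere.

If $\|\mathbf x-\mu_j(\theta)\|_\infty\le\varrho$, the segment between these points lies in $K_j$, where the derivative of $\Gamma_j$ is bounded. Since $\Pi_\Xi$ and $\psi$ are Lipschitz, (1) follows. If the distance exceeds $\varrho$, then (1) holds for large $\kappa$ because its left side is bounded.

For (ii), decrease $\varrho$ so that $\Gamma_j(K_j)$ lies in the domain of the extension of $\psi$, and omit the projection. The map $\psi\circ\Gamma_j$ has bounded first and second derivatives on $K_j$. Let $A_{j,\theta}$ be its derivative at $\mu_j(\theta)$. Taylor's theorem gives (1) and (2) within distance $\varrho$, and boundedness gives them beyond it. ∎

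### EC.2 | Proof of Lemma 2

Let $I_\ell:=\mathbf 1\{\Lambda\ge\ell\}=B_1\cdots B_\ell$, so that $\mathbb EI_\ell=2^{-\ell}$. Checking each value of $\Lambda$ shows that
$$\mathbf W=\sum_{\ell<L}2^\ell I_\ell(1-2B_{\ell+1})\mathbf e_\ell+2^LI_L\mathbf e_L.$$
The $\ell$th term of the sum is $\mathcal G_{\ell+1}$-measurable and has conditional mean zero given $\mathcal G_\ell$. Hence $\mathbb E\mathbf W=\mathbb E[\mathbf e_L\mid\Lambda=L]$, and Jensen's inequality gives the first bound.

Each of the $L+1$ terms has second moment $4^\ell\mathbb E[I_\ell\|\mathbf e_\ell\|^2]\le\nu$, and the first $L$ are orthogonal. Thus $\mathbb E\|\mathbf W\|^2\le2L\nu+2\nu$. Finally,
$$\mathbb E\|\mathbf W\|\le\sum_{\ell\le L}\mathbb E[\|\mathbf e_\ell\|\mid\Lambda\ge\ell]\le\sqrt\nu\sum_{\ell\ge0}2^{-\ell/2}\le4\sqrt\nu.\qquad∎$$

### EC.3 | Estimates for a single epoch

Fix an epoch $k$ and put $T:=2^k$. Finitely many epochs contribute only a constant to each bound, so we may assume that $k$ exceeds a constant.

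**Schedule.** For large $k$ we have $L+1\le k$ and $n_L\le T/k^2$. Except in the plain variant, we also have $n_L>T/(2k^2)$. Level $\ell$, if reached, occupies a deterministic block of at most $Mn_\ell+2$ periods, and all $L+1$ blocks fit into the epoch.

An audit that stops at level $\Lambda$ lasts at most $S:=\sum_{\ell\le\Lambda}(Mn_\ell+2)$ periods. If $\mathbb P(\Lambda\ge\ell)=2^{-\ell}$ for all $\ell\le L$, then
$$\mathbb ES\le Mn(L+1)+4.\tag{5}$$

**Virtual estimates.** Generate the customer's choice in period $s$ from the posted prices and a uniform variable $U_s$, with the $U_s$ independent. For every $j$ and $\ell\le L$, use the $U_s$ of block $\ell$ to compute the frequencies $\tilde{\mathbf d}^j_\ell$ that firm $j$ would observe if the test vectors were posted. Put $\tilde{\mathbf p}^j_\ell:=\Psi^j(\tilde{\mathbf d}^j_\ell)$.

Whenever firm $j$ completes the test of level $\ell$ without a failed check, $\hat{\mathbf p}^j_\ell=\tilde{\mathbf p}^j_\ell$. Whatever policies are used, each coordinate of $\tilde{\mathbf d}^j_\ell$ is an average of $n_\ell$ independent Bernoulli variables, and $\mathbb E\tilde{\mathbf d}^j_\ell=\mu_j(\theta^*)$. By (1),
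$$\mathbb E\|\tilde{\mathbf p}^j_\ell-\psi^*\|^2\le C/n_\ell.\tag{6}$$

Let $\mathcal E$ be the event that $\|\tilde{\mathbf p}^j_\ell-\psi^*\|_\infty\le\delta_\ell/2$ for all $j$ and $\ell\le L$. By (1), Hoeffding's inequality, and a union bound,
$$T\,\mathbb P(\mathcal E^c)\le2^k\cdot2NMk\,e^{-2k}\le C.\tag{7}$$

**Revenue expansion.** Extend $r_j$ to $\mathbb R^N$ by its defining formula and put $\mathbf g_j:=\nabla r_j(\psi^*)$. By compactness, uniformly in $\theta^*$, we have $\|\mathbf g_j\|\le C$ and
$$|r_j(\mathbf z)-\rho_j-\mathbf g_j\cdot(\mathbf z-\psi^*)|\le C\|\mathbf z-\psi^*\|^2\qquad\text{if }\|\mathbf z-\psi^*\|\le1.\tag{8}$$
Moreover, $r_j(\mathbf z^+)\ge r_j(\mathbf z)$. This follows from monotonicity in the other prices if $z_j\ge0$, and from $r_j(\mathbf z)<0$ otherwise. Consequently,
$$r_j(\mathbf z^+)\ge\rho_j+\mathbf g_j\cdot(\mathbf z-\psi^*)-C\|\mathbf z-\psi^*\|^2\qquad\text{for all }\mathbf z\in\mathbb R^N.\tag{9}$$
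Indeed, (8) covers $\|\mathbf z-\psi^*\|\le1$. Beyond that distance the right side is nonpositive once $C\ge\bar r+\|\mathbf g_j\|$.

### EC.4 | Proofs of Theorems 1 and 2 and of Remark 1

Let every firm draw a coin for each toss period, whether or not it is used. Let $B_{\ell+1}$ be the parity of the coins of block $\ell$. These are independent fair bits, independent of the virtual estimates. Define $\Lambda$ as in Lemma 2.

Let $\tilde{\mathbf m}_\ell$ be the vector whose $j$th coordinate is that of $\tilde{\mathbf p}^j_\ell$, and put
$$\mathbf Z:=2^\Lambda\tilde{\mathbf m}_\Lambda-\sum_{\ell<\Lambda}2^\ell\tilde{\mathbf m}_\ell.$$

On $\mathcal E$, no check fails. Inductively, all firms follow the same schedule and post the prescribed test and toss prices. The quote vector $\tilde{\mathbf m}_\ell$ and each firm's estimate are within $\delta_\ell/2$ of $\psi^*$ in every coordinate, and hence within $\delta_\ell$ of each other. All firms then compute the same vector $\mathbf Z$ from public prices. Thus, on $\mathcal E$, they post $\mathbf Z^+$ in every period after the first $S$.

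For deterministic $T'\le T$, summing over the first $T'$ periods of the epoch gives
$$\sum_s\big(\rho_j-r_j(\mathbf p(s))\big)\le T'\big(\rho_j-r_j(\mathbf Z^+)\big)+\bar r\big(S+T\mathbf 1_{\mathcal E^c}\big).$$
This holds even if the audit extends beyond these $T'$ periods. By (5), (7), and (9), the expected regret in these periods is at most
$$CT\big(\|\mathbb E\mathbf Z-\psi^*\|+\mathbb E\|\mathbf Z-\psi^*\|^2\big)+Cn(L+1).\tag{10}$$
Since $\|\mathbf Z^+-\psi^*\|\le\|\mathbf Z-\psi^*\|$, the epoch's contribution to $\mathbb E[D(t)]$ is at most
$$T\,\mathbb E\|\mathbf Z-\psi^*\|+Cn(L+1).\tag{11}$$

**Theorem 1.** Apply Lemma 2 with $\mathbf e_\ell:=\tilde{\mathbf m}_\ell-\psi^*$ and with $\mathcal G_\ell$ generated by $\mathbf e_0,\dots,\mathbf e_\ell,B_1,\dots,B_\ell$. Then $\mathbf W=\mathbf Z-\psi^*$. By (6) and independence, we may take $\nu=C/n$, so
$$\|\mathbb E\mathbf Z-\psi^*\|\le\frac C{\sqrt{n_L}}\le\frac{Ck}{\sqrt T},\qquad\mathbb E\|\mathbf Z-\psi^*\|^2\le\frac{Ck}n,\qquad\mathbb E\|\mathbf Z-\psi^*\|\le\frac C{\sqrt n}.$$
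Hence (10) is at most $Ck(T^{1/2}+T^{1-\gamma}+T^\gamma)\le CkT^\gamma$, and (11) is at most $C(T^{1-\gamma/2}+kT^\gamma)$. Only epochs with $2^k\le t+1$ have begun by period $t$. Summing over them proves both bounds. ∎

**Theorem 2.** Here $L=0$ and $\mathbf Z=\tilde{\mathbf m}_0$. The linear term in (2) has mean zero at $\mathbf x=\tilde{\mathbf d}^j_0$, so $\|\mathbb E\mathbf Z-\psi^*\|\le C/n$. By (6), also $\mathbb E\|\mathbf Z-\psi^*\|^2\le C/n$.

Thus (10) is at most $C(T/n+n)\le CT^\gamma$, because $\gamma\ge1/2$. Likewise (11) is at most $C(T/\sqrt n+n)\le CT^{1-\gamma/2}$, because $\gamma\le2/3$. Summing over epochs completes the proof. ∎

**Remark 1.** Now let $B_{\ell+1}$ be the parity of the total number of sales at $\mathbf q^0$ in the $n$ inserted periods of block $\ell$, defined through the $U_s$. These bits are independent of each other and of the virtual estimates. Each equals one with probability $\frac12\big(1-(2\lambda_0(\mathbf q^0)-1)^n\big)$, which is within $e^{-cn}$ of $1/2$.

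They can therefore be coupled with independent fair bits, also independent of the virtual estimates, so that the two sequences differ with probability at most $Le^{-cn}$. Define $\Lambda$ and $\mathbf Z$ by the fair bits, and add the event of a difference to $\mathcal E^c$. Then (7) still holds, (5) changes by a constant factor, and the proof of Theorem 1 applies. ∎

### EC.5 | Proof of Theorem 3

**Step 1: Regret dominates squared price errors.** Fix $\theta\in\Xi$ and put $\mathbf p:=\psi(\theta)$. Every $p_j$ is positive, since raising a zero price benefits its owner and harms nobody.

No direction increases all revenues to first order. By Gordan's theorem, there is therefore a nonzero $\mathbf w\ge0$ with $\sum_iw_i\nabla r_i(\mathbf p)=0$. Normalize it so that $\sum_iw_ir_i(\mathbf p)=1$. The $j$th coordinate of the gradient identity reads $\lambda_j(\mathbf p)\big(w_j(1-b_jp_j)+b_j\big)=0$. Thus $p_j>1/b_j$, $w_j=1/(p_j-1/b_j)$, and
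$$F(\psi(\theta),\theta)=1,\qquad\text{where }F(\mathbf x,\theta):=\sum_j\frac{r_j(\mathbf x;\theta)}{x_j-1/b_j}.\tag{12}$$
By continuity and compactness, the $w_j$ are bounded above and away from zero on $\Xi$.

For any $\mathbf x\ge0$,
$$1-\sum_jw_jr_j(\mathbf x)=\lambda_0(\mathbf x)\Big(1-\sum_jv_j(x_j)(w_jx_j-1)\Big).$$
Put $y_j:=b_j(x_j-p_j)$. Then $v_j(x_j)(w_jx_j-1)=w_jv_j(p_j)(1+y_j)e^{-y_j}/b_j$. The bracket above vanishes at $\mathbf x=\mathbf p$, so
$$\sum_jw_j\big(\rho_j-r_j(\mathbf x)\big)=\lambda_0(\mathbf x)\sum_j\frac{w_jv_j(p_j)}{b_j}\big(1-(1+y_j)e^{-y_j}\big)\ge c\min\{\|\mathbf x-\mathbf p\|^2,1\}.$$
Here we used $\lambda_0(\mathbf x)\ge\lambda_0(\mathbf 0)$ and $1-(1+y)e^{-y}\ge c\min\{y^2,1\}$ for real $y$. Summing over periods yields
$$\mathbb E_\theta\sum_{s\le t}\min\{\|\mathbf p(s)-\psi(\theta)\|^2,1\}\le C\mathcal R(t)\qquad\text{for all }\theta\in\Xi.\tag{13}$$

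**Step 2: An uninformative perturbation moves the cartel prices.** Fix an interior point $\theta^0$ of $\Xi$ and put $\mathbf p^0:=\psi(\theta^0)$. Obtain $\theta^\epsilon$ from $\theta^0$ by replacing $(a_1,b_1)$ with $(a_1+\epsilon p^0_1,b_1+\epsilon)$. Here $0<\epsilon\le\epsilon_0$, and $\epsilon_0$ is a sufficiently small constant.

Purchase probabilities at $\mathbf p^0$ are unchanged. By (12),
$$F(\mathbf p^0,\theta^\epsilon)=1-r_1(\mathbf p^0;\theta^0)\Big(\frac1{p_1^0-1/b_1}-\frac1{p^0_1-1/(b_1+\epsilon)}\Big)\le1-c\epsilon,$$
whereas $F(\psi(\theta^\epsilon),\theta^\epsilon)=1$. Since $F$ is continuously differentiable near $(\mathbf p^0,\theta^0)$ and $\psi$ is continuous,
$$c\epsilon\le\Delta:=\|\psi(\theta^\epsilon)-\mathbf p^0\|\le1.$$

**Step 3: Information.** At prices $\mathbf x$, the perturbation adds $\zeta:=-\epsilon(x_1-p_1^0)\le\epsilon_0p^0_1$ to the mean utility of product 1. Write $\lambda_1:=\lambda_1(\mathbf x;\theta^0)$. The Kullback–Leibler divergence of the choice distribution under $\theta^0$ from that under $\theta^\epsilon$ is
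$$\ln\big(1+\lambda_1(e^\zeta-1)\big)-\lambda_1\zeta\le\lambda_1(e^\zeta-1-\zeta)\le C\lambda_1\zeta^2\le C\epsilon^2\min\{\|\mathbf x-\mathbf p^0\|^2,1\}.$$
The last step uses $\lambda_1\le\min\{1,e^{a_1-b_1x_1}\}$.

Let $P_0$ and $P_\epsilon$ be the laws of the complete history through period $t$. The chain rule and (13) give $\mathrm{KL}(P_0\|P_\epsilon)\le C\epsilon^2\mathcal R(t)$.

**Step 4: Testing.** Let $H$ be the event that $\|\mathbf p(s)-\mathbf p^0\|\ge\Delta/2$ in at least $t/2$ of the first $t$ periods. On $H^c$, we have $\|\mathbf p(s)-\psi(\theta^\epsilon)\|\ge\Delta/2$ in at least $t/2$ periods.

The Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6) gives $P_0(H)+P_\epsilon(H^c)\ge\frac12e^{-\mathrm{KL}(P_0\|P_\epsilon)}$. Combining this with (13) and the definition of $D$, we obtain
$$\mathcal R(t)\ge c\epsilon^2t\,e^{-C\epsilon^2\mathcal R(t)},\qquad\mathcal D(t)\ge c\epsilon t\,e^{-C\epsilon^2\mathcal R(t)}.$$

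Take $\epsilon=\epsilon_0t^{-1/4}$. The ratio $y:=\mathcal R(t)/\sqrt t$ then satisfies $y\ge ce^{-Cy}$, so $y\ge c_1$ for some constant $c_1>0$.

Next take $\epsilon=\epsilon_0\sqrt{c_1/\mathcal R(t)}\le\epsilon_0$. This gives $\mathcal D(t)\ge ct/\sqrt{\mathcal R(t)}$.

Finally, (8) and the boundedness of revenues imply $\mathcal R(t)\le C\mathcal D(t)$. Hence $\mathcal D(t)^3\ge ct^2$. ∎

### EC.6 | Proof of Theorem 4

The supremum in the definition of enforceability is continuous in $\theta$, because $r_i(x\mathbf u_i;\theta)\to0$ uniformly on $\Xi$ as $x\to\infty$. Enforceability also forces all collusive prices to be positive. By compactness, there exist $\eta,\underline\psi>0$ such that, on $\Xi$,
$$\sup_{x\ge0}r_i(x\mathbf u_i;\theta)\le\rho_i(\theta)-\eta,\qquad\min_j\psi_j(\theta)\ge\underline\psi.$$
Call the firms other than $i$ *compliant*, and fix one of them, $j$. Fix a large epoch $k$.

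**Step 1: A comparison price that is always defined.** Let firm $j$ draw a fair coin in the toss period of each block $\ell<L$, whether or not it is used. Encode the price $2h$ as one and $h$ as zero. Let $B_{\ell+1}$ be the parity of this coin plus the number of other firms posting $2h$ in that period.

Let $\mathbf m_\ell$ be the vector posted in the quote period of block $\ell$, whatever the firms are doing at that time. Put
$$\mathbf e_\ell:=(\mathbf m_\ell-\psi^*)\,\mathbf 1\{\|\mathbf m_\ell-\psi^*\|_\infty\le3\delta_\ell/2\}.$$

Let $\mathcal G_\ell$ be the complete history through this quote period, including all draws made so far. Firm $j$'s next coin is independent of $\mathcal G_\ell$ and of the other prices posted simultaneously with it. Hence $\mathbb P(B_{\ell+1}=1\mid\mathcal G_\ell)=1/2$.

Lemma 2 now applies with $\nu:=9N\kappa^2k/n$, since $\|\mathbf e_\ell\|^2\le\nu2^{-\ell}$ always. Define $\Lambda$ and $\mathbf W$ as in that lemma, and put $\mathbf Z:=\psi^*+\mathbf W$. As $n^2\ge T$, on every sample path
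$$\|\mathbf W\|\le\sqrt\nu\sum_{\ell\le L}2^{\ell/2}\le4\sqrt{\nu2^L}\le C\sqrt{kn_L/n^2}\le C/\sqrt k.$$
For large $k$, it follows that $\|\mathbf W\|\le1$, that $\mathbf Z$ is strictly positive, and, by (8), that $r_i(\mathbf Z)\ge\rho_i-\eta$. We may also assume that $\delta_0<\underline\psi$. By (8) and Lemma 2,
$$\mathbb E[r_i(\mathbf Z)]\le\rho_i+C\sqrt{k/n_L}+Ck^2/n\le\rho_i+Ck^2/\sqrt T.\tag{14}$$

**Step 2: The deviator earns at most $r_i(\mathbf Z)$ in almost all periods.** Work on the event $\mathcal E$.

Compliant firms that have not fallen back are all at the same stage, since the stage is determined by public prices. If one of them passes the check at the toss of block $\ell$, then firm $j$ posted a positive price there. Firm $j$ had therefore not fallen back and used its coin, so the observed parity is $B_{\ell+1}$.

A quote accepted by a compliant firm is within $\delta_\ell$ of that firm's estimate, and hence within $3\delta_\ell/2$ of $\psi^*$. It follows that every compliant firm that reaches stage (B) has stopped at level $\Lambda$ and computed $\mathbf z=\mathbf Z$.

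Let $s_0$ be the first period of the epoch in which a check of a compliant firm fails, with $s_0=\infty$ if there is none. In the periods after the first $S$ and before $s_0$, the posted vector is $\mathbf Z$.

If period $s_0+1$ belongs to the epoch, some compliant firm posts zero in it. This fails the current check of every compliant firm that has not yet fallen back. Indeed, test prices, toss prices, and $\mathbf Z$ are positive, and every estimate has coordinates at least $\underline\psi>\delta_\ell$.

From period $s_0+2$ to the end of the epoch, all compliant firms therefore post zero, and $r_i(\mathbf p(s))\le\rho_i-\eta\le r_i(\mathbf Z)$. In summary, on $\mathcal E$ we have $r_i(\mathbf p(s))\le r_i(\mathbf Z)$ in all but at most $S+2$ periods of the epoch.

**Step 3: Summation.** Over the first $T'\le T$ periods of the epoch,
$$\sum_sr_i(\mathbf p(s))\le T'r_i(\mathbf Z)+\bar r\big(S+2+T\mathbf 1_{\mathcal E^c}\big).$$
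By (5), (7), and (14), the expectation is at most $T'\rho_i+Ck^2\sqrt T$. Summing over the epochs with $2^k\le t+1$ proves the theorem. ∎

### EC.7 | Proof of Theorem 5

Constants may now also depend on the opponent and on the fallback parameters. Put $\bar\varepsilon_s:=\min\{|\varepsilon_s|,1\}$, and let $J_s$ indicate that period $s$ is a fallback period.

**Step 1: Few periods are spent outside the fallback.** For $k\ge2$, epoch $k$ starts with the test vectors $(h,h)$, $(2h,h)$, and $(h,2h)$. In two of them, firm $j$ charges $h$ while the prescribed prices of the opponent differ by $h$.

Passing all three checks thus requires $|\varepsilon_s|\ge h/2$ in one of these periods. By Markov's inequality, this has probability at most $C2^{-k/2}$. The expected number of periods of the epoch with $J_s=0$ is therefore at most $3+C2^{k/2}$. Consequently,
$$w_s:=s^{-1/2}+\mathbb E\bar\varepsilon_s+\mathbb P(J_s=0)\qquad\text{satisfies}\qquad\sum_{s\le t}w_s\le C\sqrt t.\tag{15}$$

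**Step 2: The pivot converges.** Let $f(p,e)$ be firm $j$'s expected revenue when it charges $p$ and the opponent charges $\phi(p)+e$, so that $f(p,0)=f(p)$. The first and second price derivatives of $\lambda_j$ are bounded on $\mathbb R^2$. Hence, for $p\in[0,p_{\max}+2\beta]$ and real $e$,
$$|f(p,e)-f(p)|+|\partial_pf(p,e)-f'(p)|\le C\min\{|e|,1\}.\tag{16}$$

Let $\mathcal H_s$ contain the history before period $s$ together with $\varepsilon_s$. Then $J_s$ and $x_s$ are $\mathcal H_s$-measurable, and $\sigma_s$ is independent of $\mathcal H_s$. On $\{J_s=1\}$, the mean value theorem and (16) give
$$\mathbb E\Big[\frac{\sigma_sd_j(s)p_j(s)}{\beta_s}\Bigm|\mathcal H_s\Big]=\frac{f(x_s+2\beta_s,\varepsilon_s)-f(x_s,\varepsilon_s)}{2\beta_s}=f'(x_s)+O(\beta_s+\bar\varepsilon_s).$$

Put $y_s:=x_s-p^*$. Since projection is nonexpansive, (4) yields
$$\mathbb E[y_{s+1}^2\mid\mathcal H_s]\le y_s^2+J_s\frac{2\alpha}s\big(-K_0y_s^2+C|y_s|(\beta_s+\bar\varepsilon_s)\big)+Cs^{-3/2}.$$
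Choose $\omega\in(1/2,1)$ with $\omega<2\alpha K_0$. By Young's inequality, $C|y_s|\beta_s\le(K_0-\omega/(2\alpha))y_s^2+C'\beta_s^2$. Together with $|y_s|\le p_{\max}$, this gives
$$\mathbb Ey_{s+1}^2\le(1-\omega/s)\,\mathbb Ey_s^2+Cw_s/s.$$
Iterating, and using $\prod_{u=s+1}^t(1-\omega/u)\le((s+1)/(t+1))^\omega$, we find
$$\mathbb Ey_{t+1}^2\le Ct^{-\omega}\Big(1+\sum_{s\le t}s^{\omega-1}w_s\Big)\le Ct^{-1/2}.$$
The last inequality follows by applying (15) on dyadic blocks, because $\omega>1/2$.

**Step 3: Regret.** Since $f'(p^*)=0$, Taylor's theorem and (16) bound the conditional expected regret in a fallback period by $C(y_s^2+\beta_s^2+\bar\varepsilon_s)$. In any other period it is at most $\bar r$. Summing and using (15) and Step 2 gives $O(\sqrt t)$. ∎
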